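# Reducing composite relaxations to a product of simplices: a characterization and new tractable abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the scope of a reduction due to He and Tawarmalani. They model each inner-function of a composite function by a specific polytope of bounded estimators. They then separate the convex hull of the graph of the outer-function with one call to a separation oracle over a product of simplices. We allow each inner-function to be an affine function on an arbitrary polytope. When the outer-function is accessible only through the oracle, we characterize the polytopes for which one deterministic call always suffices. If the inner-function is non-constant on every edge, they are the polytopes whose shadow-vertex paths have affinely independent vertices. For all rational polytopes that meet the characterization and are given by inequalities, the reduction runs in polynomial time. When the inner-function is a variable, the characterization is met by every system of bounds and ordering relations, for which the reduction takes near-linear time. It is also met by bounded linear systems whose cycles contain only ordering relations, and by base polytopes of submodular functions. In contrast, if the ordering relations may carry constant offsets, separation is NP-hard already for the product of two inner-functions.

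**Keywords** Mixed-integer nonlinear programs · Factorable programming · Composite relaxations · Separation · Convex order · Marked order polytopes

**Mathematics Subject Classification** 90C26 · 90C30 · 52B12

## 1 Introduction

Global solvers for mixed-integer nonlinear programs build most of their relaxations with the factorable scheme of McCormick [16]. To relax a composite function $\phi(f_1(x),\dots,f_d(x))$, this scheme retains only the bounds on the inner-functions $f_i$. He and Tawarmalani [11] retain more. They introduce $n$ variables for each $f_i$ and its bounded underestimators, and confine these variables to a polytope $P_i$. Their main theorem [11, Theorems 4 and 6] concerns the convex hull of the graph of the outer-function over $P=\prod_i P_i$. It separates this hull with $\mathcal O(dn)$ operations and one call to a separation oracle for the corresponding hull over a product of simplices $Q$.

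Later work has supplied oracles and applications for this theorem. Supermodular, concave-extendable outer-functions admit a fast oracle [12]. The framework has also been combined with bounding functions and with discretization [13,14]. Zhu, He and Tawarmalani [23] obtain tighter relaxations from other polytopes $P_i$. They give explicit inequalities for the product over two pentagons, and treat general polygons by enumerating pairs of vertices. For a single affine inner-function over a box, the hull is known when the outer-function is convex [1,21] or S-shaped [5]. As far as we know, the one-call reduction for arbitrary outer-functions has been available only for the polytope of [11]. In that polytope, every auxiliary variable is compared directly with the inner-function, and no other relation is recorded.

We remove this restriction. We characterize the polytopes for which the reduction holds, and call them *reducible*. We give one polynomial-time algorithm for all reducible polytopes that are described by rational inequalities. We then show that the class is large. In particular, it contains every system of bounds and ordering relations $u_j\le u_k$ in which the inner-function is a variable. For $N$ variables and $m$ relations, the reduction takes $\mathcal O(m+N\log N)$ operations, and the theorem of [11] is the case in which the relations form a star. Finally, we show that relations of the form $u_j\le u_k+c$ make separation NP-hard, even for an outer-function whose oracle is easy.

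Our arguments build on several known ideas. The use of a planar concave envelope to combine estimators, and the correction of the signs of a cut, come from [11]. Points of $Q$ are read as probability distributions in [12], and distributions that certify several envelopes at once are studied in [20]. We also use standard facts about the convex order [17,19]. The paths in our characterization are the coherent monotone paths of [4].

**Notation** We write $\operatorname{conv}(S)$, $\operatorname{aff}(S)$ and $\operatorname{ri}(S)$ for the convex hull, affine hull and relative interior of $S$, and $t_+=\max\{t,0\}$. Every random variable takes finitely many values. Its distribution is called its *law*, and $\mathbb E_\mu g$ is the mean of $g$ under the law $\mu$.

## 2 Improving composite relaxations using further relations

The first example shows that a function that is not comparable with the inner-function can still tighten the relaxation.

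**Example 1** Let $w$ be a common underestimator of an inner-function $f$ and of another function $g$ in the model. Suppose that
$$0\le w\le f\le 2,\qquad w\le g,\qquad 1\le g\le 2,$$
and consider the product $fh$, where $0\le h\le2$. The function $g$ is not an estimator of $f$, and $w$ has the same upper bound as $f$. So, at $f=w=g=h=1$, the abstraction of [11] gives only the McCormick bound $0$.

However, $e:=1-(g-w)$ satisfies $e\le w\le f$ and $e\le1$. Since $(1-e)(2-h)\ge0$,
$$fh\ \ge\ eh\ \ge\ 2e+h-2\ =\ 2w-2g+h .$$
This inequality gives the exact value $1$ at the same point. □

The estimator $e$ comes from the path $f\ge w\le g$. A system of relations may contain exponentially many such paths, and we will see that one shortest-path tree supplies all that are needed at a given point. The next example shows that some polytopes cannot be reduced to a simplex in this way.

**Example 2** Consider the trapezoid $\{(f,w)\mid 0\le w\le\min\{f,1,3-f\}\}$. Its diagonals meet at
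$$\bar u=(\tfrac32,\tfrac34)=\tfrac14(0,0)+\tfrac34(2,1)=\tfrac34(1,1)+\tfrac14(3,0).$$
These representations show that the convex envelopes of $\min\{f,1\}$ and $\min\{f,2\}$ at $\bar u$ are at most $\frac34$ and $\frac54$. Yet $\min\{f,1\}+\min\{f,2\}\ge f+w$ on the trapezoid, so the envelope of the sum at $\bar u$ is at least $\frac94$.

Over a simplex, the convex envelope of a concave function interpolates it at the vertices, and such envelopes are therefore additive. Hence no single point of a simplex represents $\bar u$ for all three outer-functions. □

## 3 A relaxation framework with general abstractions

### 3.1 Polyhedral abstractions

An *abstraction* is a pair $(P,f)$, where $P\subseteq\mathbb R^N$ is a non-empty polytope and $f$ is an affine function. The coordinates stand for functions in the model, $P$ records linear relations known to hold among them, and $f$ is the inner-function. We write $f(P)=[f^L,f^U]$. Unless stated otherwise, $f^L<f^U$, since a constant inner-function can be substituted out. The abstraction of [11] is
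$$P=\{u\in\mathbb R^{n+1}\mid a_0\le u_j\le\min\{a_j,u_n\},\ j=0,\dots,n\},\qquad f(u)=u_n. \tag{1}$$

Given abstractions $(P_i,f_i)$, $i=1,\dots,d$, let $\theta:\prod_i[f_i^L,f_i^U]\to\mathbb R^\kappa$ be an arbitrary vector of outer-functions, and let
$$\Theta^P:=\bigl\{(u,y)\bigm| u_i\in P_i\ \text{for all } i,\ \ y=\theta\bigl(f_1(u_1),\dots,f_d(u_d)\bigr)\bigr\}.$$
For a scalar outer-function $\phi$, we write $\Phi^P$. When we discuss a single abstraction, we drop the index $i$.

A *grid* is a vector $a$ with $f^L=a_0<\dots<a_n=f^U$. As in [11], it defines the simplex
$$Q(a):=\operatorname{conv}\{v_0,\dots,v_n\},\qquad v_j:=\bigl(\min\{a_j,a_0\},\dots,\min\{a_j,a_n\}\bigr),$$
whose inner-function is the last coordinate $s_n$. Given one grid for each $i$, let $Q=\prod_iQ(a_i)$, and define $\Theta^Q$ accordingly. A *separation oracle* receives the grids and a point. It either confirms that the point lies in $\operatorname{conv}(\Theta^Q)$ or returns a valid inequality that the point violates.

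### 3.2 An overview of the main results

Each way of writing $u$ as a convex combination of points of $P$ induces a law for $f$. We call $(P,f)$ reducible if, at every $u$, one of these laws is more spread out than all the others.

Theorem 1 shows that, for reducible abstractions, one oracle call separates $\operatorname{conv}(\Theta^P)$. The grids may depend on the point to be separated, but not on $\theta$. Theorem 2 proves the converse in the oracle model and gives a geometric criterion. Theorems 3–5 establish reducibility for three families of abstractions, and Theorem 6 is the hardness result. Theorem 7 shows that the reduction can preserve facets.

### 3.3 Describing the convex hull by laws

The *profile* of a law $\mu$ on $\mathbb R$ is the function
$$\xi_\mu(c):=\mathbb E\min\{T,c\},\qquad\text{where } T \text{ has law }\mu .$$
It is concave and piecewise linear. It equals $c$ for small $c$, it is constant for large $c$, and its slope drops by $\mu(t)$ at $t$. Every function of this shape is the profile of exactly one law.

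We write $\nu\preceq\mu$ if $\nu$ and $\mu$ have the same mean and $\xi_\nu\ge\xi_\mu$. This is the convex order. It is equivalent to each of the following [19, Sect. 3.A]:

- $\mathbb E_\nu g\ge\mathbb E_\mu g$ for every concave function $g$;
- there are random variables $T$ and $T'$, with laws $\nu$ and $\mu$, such that $\mathbb E[T'\mid T]=T$.

By the second description, if $\nu\preceq\mu$ and the second moments agree, then $\nu=\mu$.

For $u\in P$, let $M(u)$ be the set of laws of $f(U)$, where $U$ ranges over the random points of $P$ with $\mathbb EU=u$. Let $P(t):=\{u\in P\mid f(u)=t\}$. Conditioning on $f(U)$ shows that
$$\mu\in M(u)\iff u\in\sum_t\mu(t)P(t), \tag{2}$$
where the sum runs over the atoms of $\mu$.

For $s=\sum_j\lambda_jv_j\in Q(a)$, let $\mu_s$ be the law with mass $\lambda_j$ at $a_j$. Its profile on $[a_0,a_n]$ is the linear interpolation of the points $(a_j,s_j)$.

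**Lemma 1**

(i) *If $\nu\preceq\mu$ and $\mu\in M(u)$, then $\nu\in M(u)$. Every $\nu\in M(u)$ is dominated by the law of $f(V)$ for some random vertex $V$ of $P$ with $\mathbb EV=u$.*

(ii) *For the abstraction $(Q(a),s_n)$, we have $M(s)=\{\nu\mid\nu\preceq\mu_s\}$.*

(iii) *Let $u\in\prod_iP_i$. Then $(u,y)\in\operatorname{conv}(\Theta^P)$ if and only if $y=\mathbb E\,\theta(T)$ for a random vector $T$ such that the law of each $T_i$ lies in $M_i(u_i)$.*

*Proof* See Appendix A.1. □

**Definition 1** The abstraction $(P,f)$ is *reducible* if, for every $u\in P$, the set $M(u)$ has a greatest element $\mu_u$ with respect to $\preceq$. An abstraction with constant $f$ is trivially reducible.

## 4 Separation with a single oracle call

### 4.1 Lifting a point to a simplex

**Definition 2** An *estimator* is a pair $(\ell,c)$ such that $\ell$ is affine and $\ell\le\min\{f,c\}$ on $P$. A *lifting* of $\bar u\in P$ consists of a grid $a$ and estimators $(\ell_j,a_j)$, $j=0,\dots,n$, with $\ell_n=f$, such that
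$$\bar s:=\bigl(\ell_0(\bar u),\dots,\ell_n(\bar u)\bigr)\in Q(a)\qquad\text{and}\qquad\mu_{\bar s}\in M(\bar u).$$

**Proposition 1** *Suppose that a lifting of each $\bar u_i$ is given. Then $\mu_{\bar s_i}$ is the greatest element of $M_i(\bar u_i)$, and*
$$(\bar u,\bar y)\in\operatorname{conv}(\Theta^P)\iff(\bar s,\bar y)\in\operatorname{conv}(\Theta^Q). \tag{3}$$
*Given an inequality that separates $(\bar s,\bar y)$ from $\operatorname{conv}(\Theta^Q)$, we can find, in $\mathcal O(\sum_in_i)$ operations, the coefficients of an inequality*
$$\sum_{i,j}\alpha'_{ij}\ell_{ij}(u_i)+\langle\beta,y\rangle+b'\ge0 \tag{4}$$
*that separates $(\bar u,\bar y)$ from $\operatorname{conv}(\Theta^P)$.*

*Proof* Let $\nu\in M_i(\bar u_i)$. Taking expectations in $\ell_{ij}\le\min\{f_i,a_{ij}\}$ gives $\xi_\nu(a_{ij})\ge\bar s_{ij}$. Since $\xi_\nu$ is concave, it lies above the interpolation of these values, and so $\nu\preceq\mu_{\bar s_i}$. Parts (i) and (ii) of Lemma 1 now give $M_i(\bar u_i)=M(\bar s_i)$, and part (iii) gives (3).

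Let $\langle\alpha,s\rangle+\langle\beta,y\rangle+b\ge0$ be valid for $\Theta^Q$ and violated at $(\bar s,\bar y)$. Define
$$G_i(t):=\min\{\langle\alpha_i,s_i\rangle\mid s_i\in Q(a_i),\ s_{in_i}=t\}.$$
This is the lower convex envelope of the sorted points $(a_{ij},\langle\alpha_i,v_{ij}\rangle)$, so it can be computed in linear time. Validity implies that
$$\sum_iG_i(t_i)+\langle\beta,\theta(t)\rangle+b\ge0\qquad\text{for all } t\in\prod_i[f_i^L,f_i^U].$$
Since $G_i$ is convex with breakpoints on the grid,
$$G_i(t)=b_i+\sum_{j=1}^{n_i}\alpha'_{ij}\min\{t,a_{ij}\},\qquad\text{where }\alpha'_{ij}\le0\text{ for }j<n_i .$$
Hence $G_i(f_i(u_i))\le b_i+\sum_j\alpha'_{ij}\ell_{ij}(u_i)$ on $P_i$, and (4) is valid with $b'=b+\sum_ib_i$. Finally,
$$b_i+\sum_j\alpha'_{ij}\bar s_{ij}=\mathbb E_{\mu_{\bar s_i}}G_i\le\langle\alpha_i,\bar s_i\rangle,$$
so (4) is violated at $(\bar u,\bar y)$. □

The next lemma produces a candidate lifting from a family of estimators. It is the construction in [11, Algorithm 1].

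**Lemma 2** *Let $\bar u\in P$, and let $\mathcal L$ be a finite family of estimators that contains $(f^L,f^L)$ and $(f,f^U)$. Let $\xi$ be the concave envelope of the points $(c,\ell(\bar u))$ with $(\ell,c)\in\mathcal L$ and $c\in[f^L,f^U]$. Then $\xi$ extends to the profile of a law $\mu$ on $[f^L,f^U]$ with mean $f(\bar u)$, and*
$$\xi_\mu(c)\ge\ell(\bar u)\qquad\text{for all }(\ell,c)\in\mathcal L .$$
*If $\mu\in M(\bar u)$, then $\bar u$ has a lifting on every grid that contains the breakpoints of $\xi$. Each of its estimators is a convex combination of at most two members of $\mathcal L$.*

*Proof* We have $\xi(c)\le\min\{c,f(\bar u)\}$, with equality at $f^L$ and $f^U$. Extending $\xi$ by $\min\{c,f(\bar u)\}$ outside $[f^L,f^U]$ therefore gives a profile with the stated properties. Each point $(a_j,\xi(a_j))$ is a convex combination of at most two of the given points. The same combination of their estimators is an estimator with bound $a_j$. □

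### 4.2 A polynomial-time algorithm for reducible abstractions

For $u\in P$, let $\sigma(u,c):=\min\{\xi_\nu(c)\mid\nu\in M(u)\}$. Let $P=\{u\mid Au\le b\}$, and assume, after subtracting a constant, that $f$ is linear. Then
$$\sigma(u,c)=\min_{x,p}\bigl\{f(x)+(1-p)c\bigm| Ax\le pb,\ \ A(u-x)\le(1-p)b,\ \ 0\le p\le1\bigr\}. \tag{5}$$
Indeed, a random point $U$ with mean $u$ gives the feasible solution $p=\Pr(f(U)\le c)$, $x=\mathbb E[U\mathbf 1_{f(U)\le c}]$, whose value is $\mathbb E\min\{f(U),c\}$. Conversely, a feasible solution gives a random point that equals $x/p$ with probability $p$ and $(u-x)/(1-p)$ otherwise. For this point, $\mathbb E\min\{f(U),c\}$ is at most the objective value.

The function $\sigma(\cdot,c)$ is convex and is at most $\min\{f,c\}$. If $(P,f)$ is reducible, then $\sigma(u,\cdot)$ is the profile of $\mu_u$.

The values of $f$ at the vertices of $P$ may be exponentially numerous. We next show that few of them matter at any one point. Consider the subdivision of $P$ obtained by projecting the lower hull of the points $(v,-f(v)^2)$, where $v$ ranges over the vertices of $P$. We call its maximal polytopes *cells*. They have the dimension of $P$, and they cover $P$.

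**Lemma 3** *Let $(P,f)$ be reducible, and let $K$ be a cell. The values of $f$ at the vertices of $K$ form a grid $a$ with at most $\dim(P)+1$ points. There is an affine map $\ell^K$ from $K$ onto $Q(a)$ such that $(a,\ell^K)$ is a lifting of every point of $K$. Moreover, $\ell^K_j=\sigma(\cdot,a_j)$ on $K$.*

*Proof* Write $u\in K$ as the mean of a random vertex $V$ of $K$. By the definition of a cell and Lemma 1(i), the law of $f(V)$ has the largest second moment in $M(u)$. It is dominated by $\mu_u$, so it equals $\mu_u$. Thus $\mu_u$ is supported on $a$, and the map $u\mapsto\mu_u$ preserves convex combinations on $K$.

A point $u\in\operatorname{ri}(K)$ is a convex combination of all vertices of $P$ with positive weights. So some law in $M(u)$ has atoms at $f^L$ and $f^U$, and then so does $\mu_u$. Hence $a$ is a grid.

The functions $\ell^K_j(u):=\xi_{\mu_u}(a_j)=\sigma(u,a_j)$ are affine on $K$, and $\ell^K$ maps the vertices of $K$ onto those of $Q(a)$. This gives $n\le\dim(P)$. Since $\dim(K)=\dim(P)$ and $\sigma(\cdot,a_j)$ is convex, the affine extension of $\ell^K_j$ is at most $\sigma(\cdot,a_j)\le\min\{f,a_j\}$ throughout $P$. □

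**Theorem 1** *Let $(P_i,f_i)$, $i=1,\dots,d$, be rational reducible abstractions, with each $P_i$ given by linear inequalities. For every $\theta$, the separation problem of $\operatorname{conv}(\Theta^P)$ can be solved in polynomial time besides one call to a separation oracle for $\operatorname{conv}(\Theta^Q)$. The procedure solves $\mathcal O(\sum_i\dim(P_i))$ linear programs, and the grid $a_i$ has at most $\dim(P_i)+1$ points.*

*Proof* If $\bar u\notin P$, we return a violated inequality of $P$. Otherwise, by Proposition 1, it suffices to lift each $\bar u_i$. We drop the index $i$.

By Lemma 3, the breakpoints of $\sigma(\bar u,\cdot)$, together with $f^L$ and $f^U$, form a grid $a$ with at most $\dim(P)+1$ points. In (5), the parameter $c$ appears only in the objective, and each basic optimal solution gives a supporting line of $\sigma(\bar u,\cdot)$. The method of Eisner and Severance [7] repeatedly solves (5) at the intersection of two known supporting lines. It finds all breakpoints with a number of solves that is linear in their number. All intersections have polynomial encoding length, because the feasible region does not depend on $c$.

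The point $u$ appears only in the right-hand side of (5). By weak duality, an optimal dual solution at $(\bar u,a_j)$ gives an affine function $\ell_j$ such that
$$\ell_j\le\sigma(\cdot,a_j)\le\min\{f,a_j\}\ \text{ on }P,\qquad\ell_j(\bar u)=\xi_{\mu_{\bar u}}(a_j).$$
We take $\ell_n=f$. Since $\mu_{\bar u}$ is supported on $a$, we have $\bar s\in Q(a)$ and $\mu_{\bar s}=\mu_{\bar u}$. So this is a lifting. □

### 4.3 A characterization of the one-call reduction

We say that $(P,f)$ *admits a one-call reduction* if a deterministic procedure decides whether $(\bar u,\bar y)\in\operatorname{conv}(\Phi^P)$ for every point $(\bar u,\bar y)$ and every piecewise linear $\phi:[f^L,f^U]\to\mathbb R$, subject to the following rule. The procedure learns about $\phi$ only from at most one call to a separation oracle, on a grid and at a point of its choice. It must be correct for every legitimate answer of the oracle. Its running time is not restricted.

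For an affine function $\alpha$, let
$$h_\alpha(t):=\max\{\alpha(u)\mid u\in P(t)\}.$$
The graph of $h_\alpha$ is the upper boundary of the planar shadow $(f,\alpha)(P)$. Let $t_0<\dots<t_r$ be $f^L$, the breakpoints of $h_\alpha$, and $f^U$. The sets
$$F_j:=\{u\in P(t_j)\mid\alpha(u)=h_\alpha(t_j)\}$$
are faces of $P$, and we call $(F_0,\dots,F_r)$ a *shadow path*. It is *independent* if there are affine functions $\lambda_0,\dots,\lambda_r$ such that $\lambda_j$ equals $1$ on $F_j$ and $0$ on the other faces of the path.

If $f$ is non-constant on every edge of $P$, then each $F_j$ is a vertex. These are the vertices of the shadow-vertex path defined by $\alpha$, and independence means that they are affinely independent.

**Theorem 2** *The following statements are equivalent:*

(a) *$(P,f)$ is reducible;*

(b) *every shadow path of $(P,f)$ is independent;*

(c) *$(P,f)$ admits a one-call reduction.*

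*Proof* (a) ⇒ (b). Let $u=\sum_j\lambda_jx_j$ be a convex combination with $x_j\in F_j$, and let $\mu\in M(u)$ have mass $\lambda_j$ at $t_j$. Then
$$\mathbb E_{\mu_u}h_\alpha\ge\alpha(u)=\mathbb E_\mu h_\alpha .$$
Up to an affine function, $h_\alpha$ is a combination of the functions $\min\{t,t_j\}$, $0<j<r$, with positive coefficients. Since $\xi_{\mu_u}\le\xi_\mu$, the two profiles must agree at every $t_j$. The profile $\xi_\mu$ is affine between these points and $\xi_{\mu_u}$ is concave, so $\mu=\mu_u$.

Thus the weights $\lambda_j$ are determined by $u$. They define functions on $\operatorname{conv}(\bigcup_jF_j)$ that preserve convex combinations, and these extend to the required affine functions.

(b) ⇒ (a). Fix $u\in P$. Let $H$ be the set of values of $f$ at the vertices of $P$. Let $\Lambda\subseteq\mathbb R^H$ be the polytope of laws of $f(V)$, where $V$ is a random vertex with mean $u$. Let $\mathcal G\subseteq\mathbb R^H$ be the open convex cone of functions whose linear interpolation is concave and has a breakpoint at every point of $H\setminus\{f^L,f^U\}$.

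We claim that each $g\in\mathcal G$ has a unique minimizer of $\mathbb E_\nu g$ over $\Lambda$. By linear programming duality, there is an affine $\alpha$ with $\alpha(v)\le g(f(v))$ at all vertices, such that every optimal $V$ is supported on vertices where equality holds. By concavity, $h_\alpha\le g$. If equality holds at $v$, then $h_\alpha$ touches $g$ from below at $f(v)$. So $f(v)$ is an endpoint or a breakpoint of $h_\alpha$, and $v$ lies in a face $F_j$ of the shadow path of $\alpha$. Therefore,
$$\Pr(f(V)=t_j)=\mathbb E\lambda_j(V)=\lambda_j(u)$$
for every optimal $V$. This proves the claim.

For each vertex of $\Lambda$, the functions in $\mathcal G$ that it minimizes uniquely form an open set. These sets partition the connected set $\mathcal G$. So a single law minimizes all $g\in\mathcal G$ and, by continuity, all concave $g$. By Lemma 1(i), this law is the greatest element of $M(u)$.

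(a) ⇒ (c). This follows from Lemma 3 and (3).

(c) ⇒ (a). Suppose that $M(\bar u)$ has no greatest element, and run the procedure on $(\bar u,0)$. By Lemma 1(iii), the correct answer is yes exactly when $\mathbb E_\nu\phi=0$ for some $\nu\in M(\bar u)$. The query, consisting of a grid $a$ and a point $(\bar s,y')$, does not depend on $\phi$. If there is no query, or if $\bar s\notin Q(a)$, the procedure cannot distinguish $\phi\equiv0$ from $\phi\equiv1$. Otherwise, let $\mu=\mu_{\bar s}$.

First, assume that $\mu\notin M(\bar u)$. By (2), there is a linear $\alpha$ with $\alpha(\bar u)>\mathbb E_\mu h_\alpha$. Let $g=h_\alpha-\mathbb E_\mu h_\alpha$. Then $\mathbb E_\mu g=0$, while
$$\mathbb E_\nu g\ge\alpha(\bar u)-\mathbb E_\mu h_\alpha>0\qquad\text{for all }\nu\in M(\bar u).$$
For every real $\tau$, the oracle confirms membership when $\phi=y'+\tau g$. The correct answer is no for large $\tau$, and it is yes for $\tau=-y'/\mathbb E_\nu g$ with any $\nu\in M(\bar u)$. So the procedure fails.

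Now assume that $\mu\in M(\bar u)$. Since $\mu$ is not greatest, there are $\nu\in M(\bar u)$ and $c$ with $\xi_\nu(c)<\xi_\mu(c)$. Let $\phi(t)=\tau(\min\{t,c\}-\xi_\nu(c))$, where $\tau>0$ is so large that $\mathbb E_\mu\phi>y'$. Let $L$ be affine with $L(v_j)=\phi(a_j)$ for all $j$. Since $\phi$ is concave, the inequality $y\ge L(s)$ is valid over $Q(a)$ for $\phi$, and also for $\phi+C$ with any $C\ge0$. It is violated at $(\bar s,y')$, so the oracle may return it in either case. The correct answer is yes for $\phi$ and no for $\phi+C$ with large $C$. So the procedure fails again. □

**Remark 1** By (b), a polygon is reducible exactly when each of its two boundary chains from $f^L$ to $f^U$ has at most two edges on which $f$ varies. This excludes the trapezoid of Example 2 and includes the pentagons of [23, Theorem 1]. For a product of abstractions, one call suffices for all outer-functions exactly when every factor is reducible. Necessity follows by letting $\phi$ depend on one argument. □

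## 5 Reducible abstractions in factorable programming

### 5.1 A combinatorial algorithm for arbitrary ordering relations

Let $\mathcal A$ be a set of $m$ arcs on the nodes $\{1,\dots,N\}$, and let $r$ be a node. Consider
$$P=\{u\in\mathbb R^N\mid u_j^L\le u_j\le u_j^U\ \text{for all }j,\quad u_j\le u_k\ \text{for all }(j,k)\in\mathcal A\},\qquad f(u)=u_r. \tag{6}$$
Such sets are known as marked order polytopes [2]. Here, $f^L$ is the largest lower bound among the nodes that can reach $r$, and $f^U$ is the smallest upper bound among the nodes reachable from $r$. We use the fixed grid formed by all bounds that lie in $[f^L,f^U]$.

Consider a path from $r$ to $j$ that may traverse arcs in either direction. Let $A_j(u)$ be the sum of the slacks of the arcs traversed forward, and let $D_j(u)$ be the sum of the slacks of those traversed backward. Both functions are affine and non-negative on $P$, and $u_j=f+A_j-D_j$. It follows that
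$$u_j^L-A_j\ \le\ u_j-A_j\ =\ f-D_j\ \le\ \min\{f,u_j^U\},$$
and hence that
$$(u_j^L-A_j,\ u_j^L)\qquad\text{and}\qquad(f-D_j,\ u_j^U) \tag{7}$$
are estimators. The estimator in Example 1 is of the first kind.

**Algorithm 1** Lifting procedure for ordering relations

1. Give each arc $(j,k)$ the length $\bar u_k-\bar u_j$, ignore orientations, and compute a shortest-path tree rooted at $r$.
2. For each node $j$ of the tree, evaluate at $\bar u$ the estimators (7) given by its tree path.
3. Add the estimators $(f^L,f^L)$ and $(f,f^U)$, and apply the construction of Lemma 2.

**Theorem 3** *Every abstraction (6) is reducible, and Algorithm 1 returns a lifting of $\bar u$. If each $(P_i,f_i)$ has the form (6), with $N_i$ variables and $m_i$ arcs, then $\operatorname{conv}(\Theta^P)$ can be separated with $\mathcal O(\sum_i(m_i+N_i\log N_i))$ operations and one call to a separation oracle for $\operatorname{conv}(\Theta^Q)$.*

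*Proof* Let $\mu$ be the law given by Lemma 2, and let $T$ have law $\mu$. We construct a random point $U\in P$ with $\mathbb EU=\bar u$ and $U_r=T$. For nodes that are not connected to $r$, we set $U_j=\bar u_j$, and we consider them no further.

Let $\rho_j$ be the distance from $r$ to $j$. Write $\bar A_j=A_j(\bar u)$ and $\bar D_j=D_j(\bar u)$. Then
$$\bar A_j=\tfrac12(\rho_j+\bar u_j-\bar u_r),\qquad\bar D_j=\tfrac12(\rho_j-\bar u_j+\bar u_r).$$
For an arc $(j,k)$, we have $|\rho_k-\rho_j|\le\bar u_k-\bar u_j$. Therefore,
$$\bar A_j\le\bar A_k\quad\text{and}\quad\bar D_j\ge\bar D_k\qquad\text{for all }(j,k)\in\mathcal A. \tag{8}$$

Define
$$G^+(x):=\mathbb E(x-T)_+=x-\xi_\mu(x),\qquad G^-(x):=\mathbb E(T-x)_+=\bar u_r-\xi_\mu(x).$$
Both are continuous, $G^+$ is non-decreasing, and $G^-$ is non-increasing. Lemma 2, applied to (7), gives
$$G^+(u_j^L)\le\bar A_j,\qquad G^-(u_j^U)\le\bar D_j. \tag{9}$$
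Let
$$\beta_j:=\max\{x\mid G^+(x)\le\bar A_j\},\qquad\gamma_j:=\min\{x\mid G^-(x)\le\bar D_j\},$$
so that $G^+(\beta_j)=\bar A_j$ and $G^-(\gamma_j)=\bar D_j$. We define $U_j$ by truncating $T$:
$$U_j:=\operatorname{median}\bigl(\min\{\beta_j,\bar u_j\},\ T,\ \max\{\gamma_j,\bar u_j\}\bigr).$$

We first check that $U\in P$. By (9), $\beta_j\ge u_j^L$ and $\gamma_j\le u_j^U$, so $U_j$ satisfies its bounds. For an arc $(j,k)$, (8) gives $\beta_j\le\beta_k$ and $\gamma_j\le\gamma_k$. Since also $\bar u_j\le\bar u_k$, we obtain $U_j\le U_k$.

At the root, $\bar A_r=\bar D_r=0$. So $\beta_r$ and $\gamma_r$ are the least and greatest values of $T$, and $U_r=T$.

It remains to compute the means. Since $G^+(x)-G^-(x)=x-\bar u_r$ and $\bar A_j-\bar D_j=\bar u_j-\bar u_r$, we have
$$G^+(\bar u_j)-\bar A_j=G^-(\bar u_j)-\bar D_j .$$
If this common value is non-positive, then $\gamma_j\le\bar u_j\le\beta_j$, and $U_j$ is the constant $\bar u_j$. If it is positive, then $\beta_j<\bar u_j<\gamma_j$ and
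$$U_j=T+(\beta_j-T)_+-(T-\gamma_j)_+ .$$
In that case, $\mathbb EU_j=\bar u_r+\bar A_j-\bar D_j=\bar u_j$.

Thus $\mu\in M(\bar u)$. Lemma 2 gives a lifting, and Proposition 1 gives reducibility and the separation procedure.

The shortest-path tree takes $\mathcal O(m+N\log N)$ operations [8]. Sorting the bounds and computing the concave envelope take $\mathcal O(N\log N)$. The cut (4) contains a linear combination of the functions $A_j$ and $D_j$. The coefficient of the slack of a tree arc in this combination is a sum of weights over the subtree below the arc. So the cut can be written in the variables $u$ with $\mathcal O(N)$ operations. □

For (1), the graph is a star and the bounds are already sorted. Algorithm 1 then takes linear time, and Theorem 3 reduces to [11, Theorems 4 and 6].

### 5.2 Linear relations and polymatroids

Reducibility is preserved by two operations that arise in expression trees. The first rests on the classical fact that a comonotone sum is largest in the convex order [17]. In Proposition 2, Theorem 4 and their proofs, inner-functions may be constant.

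**Proposition 2**

(i) *If $(P',f')$ and $(P'',f'')$ are reducible, then so is $(P'\times P'',\ \tau'f'+\tau''f'')$ for all real $\tau'$ and $\tau''$.*

(ii) *Let $P$ have the form (6). Let $(P^1,f^1),\dots,(P^q,f^q)$ be reducible abstractions, and let $j_1,\dots,j_q$ be nodes, not necessarily distinct. If*
$$\Bigl\{(u,u^1,\dots,u^q)\in P\times\prod_lP^l\Bigm| u_{j_l}=f^l(u^l)\text{ for all }l\Bigr\}$$
*is non-empty, then it is reducible with inner-function $u_r$.*

*Proof* See Appendix A.2. □

Consider a system of finite bounds on the variables and rows of the form $b^L\le\langle c,u\rangle\le b^U$, where one side may be absent. Its *incidence graph* joins each row to the variables that have non-zero coefficients in it.

**Theorem 4** *Suppose that such a system defines a non-empty polytope $P$, and that every row that lies on a cycle of the incidence graph is an ordering relation $u_j\le u_k$. Then $(P,u_r)$ is reducible for every $r$.*

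*Proof* We use induction on the number of rows. Components of the incidence graph that do not contain $r$ have no effect on $M(u)$, so we delete them. Let $C$ be the set of variables joined to $r$ by paths of ordering relations. These variables, with their bounds and ordering relations, define a polytope of the form (6).

Any other row that meets $C$ is not an ordering relation, so all edges at that row are bridges. Such a row therefore contains exactly one variable $u_j$ of $C$. When the row is deleted, its remaining variables $u_k$ lie in distinct components that do not meet $C$. The components belonging to different rows are disjoint. By induction, each component is reducible with inner-function $u_k$.

Introduce a variable $z=\langle c,u\rangle$ for the row. It ranges over an interval, which we may take to be bounded, and an interval is reducible by Theorem 3. The row becomes
$$u_j=\Bigl(z-\sum_{k\ne j}c_ku_k\Bigr)\Big/c_j .$$
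By Proposition 2(i), the right-hand side is the inner-function of a reducible abstraction. Proposition 2(ii) shows that the whole system is reducible. Eliminating the variables $z$ is an affine isomorphism, which preserves reducibility. □

Theorem 4 covers every acyclic system, whatever its coefficients. It also covers an inner-function that is a weighted sum of functions, each with its own system (6).

**Remark 2** These abstractions cannot be imitated by adding a short list of estimators to (1). Let $P=[0,1]^N$ and $f=\sum_ju_j$, and let $c$ be an integer between $1$ and $N$. By the proof of Proposition 2(i), the convex envelope of $\min\{f,c\}$ is the sum of the $c$ largest coordinates of $u$. It has $\binom Nc$ affine pieces. With a fixed list of $n$ affine estimators, (1) yields the bound $\xi(c)$ of Lemma 2, which is a maximum of $\mathcal O(n^2)$ affine functions. For $c=\lfloor N/2\rfloor$, the list would have to be exponentially long. □

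Our last family has exponentially many facets in general. Let $\rho$ be a submodular function on the subsets of $W=\{1,\dots,N\}$ with $\rho(\emptyset)=0$. Write $u(S)=\sum_{j\in S}u_j$, and let
$$B(\rho):=\{u\mid u(S)\le\rho(S)\text{ for all }S\subseteq W,\ \ u(W)=\rho(W)\}$$
be its base polytope. We use two standard facts [9]. Partial minimization preserves submodularity. Also, $B(\sum_l\lambda_l\rho_l)=\sum_l\lambda_lB(\rho_l)$ for submodular $\rho_l$ and non-negative $\lambda_l$.

**Theorem 5** *The abstraction $(B(\rho),u_r)$ is reducible for every $r$. A lifting can be computed with $\mathcal O(N)$ submodular function minimizations.*

*Proof* Let $W'=W\setminus\{r\}$. For $S\subseteq W'$, define
$$c_S:=\rho(S\cup\{r\})-\rho(S),\qquad\ell_S(u):=u(S\cup\{r\})-\rho(S).$$
The inequalities for $S$ and $S\cup\{r\}$ show that $(\ell_S,c_S)$ is an estimator. On $B(\rho)$, the choices $S=W'$ and $S=\emptyset$ give $(f^L,f^L)$ and $(f,f^U)$. Let $\mu$ be the law that Lemma 2 assigns to this family, and let $T$ have law $\mu$.

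For $t\in[f^L,f^U]$, the fiber at $u_r=t$ is the base polytope of the submodular function
$$\rho_t(S):=\min\{\rho(S),\ \rho(S\cup\{r\})-t\}=\rho(S)-t+\min\{t,c_S\},\qquad S\subseteq W'.$$
By Lemma 2,
$$\mathbb E\rho_T(S)=\rho(S)-\bar u_r+\xi_\mu(c_S)\ge\bar u(S),$$
with equality for $S=W'$. So the restriction of $\bar u$ to $W'$ lies in $B(\mathbb E\rho_T)=\sum_t\mu(t)B(\rho_t)$. By (2), $\mu\in M(\bar u)$. Lemma 2 and Proposition 1 give reducibility.

The envelope $\xi$ has slopes in $[0,1]$ and, by Lemma 3, at most $N$ vertices. A point at which it has a supporting line of slope $p\in[0,1]$ is found by maximizing $\ell_S(\bar u)-pc_S$. This amounts to minimizing the submodular function
$$S\mapsto(1-p)\rho(S)+p\rho(S\cup\{r\})-\bar u(S).$$
The method of [7] therefore finds $\xi$ with $\mathcal O(N)$ minimizations. □

**Corollary 1** *Let $d$ be fixed, and let $\theta$ be a vector of multilinear functions with rational coefficients. Suppose that each $(P_i,f_i)$ is rational and is covered by one of Theorems 1, 3, 4 and 5, with submodular functions given by value oracles. Then $\operatorname{conv}(\Theta^P)$ can be separated in polynomial time.*

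*Proof* The set $\operatorname{conv}(\Theta^Q)$ is the convex hull of the $\prod_i(n_i+1)$ points above the vertices of $Q$. So the oracle is a linear program of polynomial size, as in [11, Theorem 3]. □

### 5.3 Ordering relations with offsets

Theorem 2 concerns a single call, and leaves open the possibility that more calls handle every abstraction in polynomial time. We now rule this out, unless P = NP, for a slight extension of (6). Problems with one concave square, or one product, are known to be NP-hard over general polytopes [15,18]. Our construction uses a folding device as in [3], and is related to the parametric flow examples in [6,22].

**Theorem 6** *Let $d=2$ and $\phi(t_1,t_2)=t_1t_2$. Suppose that each $P_i$ is defined by bounds and relations $u_j\le u_k+c$ with integer data, and that each $f_i$ is a variable. The separation problem of $\operatorname{conv}(\Phi^P)$ is NP-hard under Turing reductions. Hence, unless P = NP, it has no polynomial-time reduction to that of $\operatorname{conv}(\Phi^Q)$, with any number of calls.*

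*Proof* Let $c_1,\dots,c_m$ be positive integers with $c_k>\sum_{j<k}c_j$ for all $k$. Let $S(c)$ be the set of signed sums $\sum_k\pm c_k$. Define a polytope $R(c)$ in the variables $p_k,q_k$, $k=0,\dots,m$, each bounded in absolute value by $2\sum_kc_k$, by
$$p_m=0,\qquad p_0=q_0,\qquad\max\{p_k,q_k\}\le q_{k-1},\qquad p_{k-1}\le\min\{p_k,q_k\}+c_k\quad(k=1,\dots,m).$$
Let $f=q_m$ and $t_k=q_k-p_k$. The constraints imply $|t_k|\le t_{k-1}+c_k$. Therefore,
$$f^2=\sum_{k=1}^m(t_k^2-t_{k-1}^2)\le\sum_{k=1}^m(2c_kt_{k-1}+c_k^2)=:L_c, \tag{10}$$
where $L_c$ is affine. Equality forces $t_k=\pm(t_{k-1}+c_k)$ for all $k$, and hence $f\in S(c)$.

Conversely, every value in $S(c)$ is attained with equality in (10). Set $p_m=0$, let $q_m$ be that value, and recursively set
$$q_{k-1}=\max\{p_k,q_k\},\qquad p_{k-1}=\min\{p_k,q_k\}+c_k .$$
If $t_k$ is a signed sum of $c_1,\dots,c_k$, then its sign is that of its last term. So $t_{k-1}=|t_k|-c_k$ is a signed sum of $c_1,\dots,c_{k-1}$. In particular, $t_0=0$. The bounds hold because step $k$ increases the largest absolute value by at most $c_k$.

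Now take an instance $w_1,\dots,w_m$ of Partition, and let $Z=1+\sum_kw_k$. Put $c_k=2^kZ+w_k$ and $c'_k=2^kZ$. Both sequences satisfy the growth condition. For sign vectors $\varepsilon$ and $\varepsilon'$, the equation $\sum_k\varepsilon_kc_k=\sum_k\varepsilon'_kc'_k$ holds exactly when $\varepsilon=\varepsilon'$ and $\sum_k\varepsilon_kw_k=0$. This follows by reducing modulo $Z$ and using the uniqueness of binary expansions.

Let $P_1=R(c)$ and $P_2=R(c')$. On $P_1\times P_2$,
$$2f_1f_2\le f_1^2+f_2^2\le L_c+L_{c'},$$
and equality throughout is attained exactly when $S(c)\cap S(c')\neq\emptyset$. So the maximum of $2y-L_c-L_{c'}$ over $\operatorname{conv}(\Phi^P)$ is zero exactly when the instance has a partition.

Since $\phi$ is bilinear, $\operatorname{conv}(\Phi^P)$ is a polytope whose vertices have polynomial encoding length. For such polytopes, polynomial-time separation implies polynomial-time optimization [10, Theorem 6.4.9]. This proves NP-hardness. The last statement follows because the oracle for $\operatorname{conv}(\Phi^Q)$ is a linear program of polynomial size. □

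## 6 Extension: facet generation

A *facet* of a convex set is a face of codimension one. A *facet-generation oracle* is a separation oracle with a stronger guarantee. It returns a violated valid equation if the point lies outside the affine hull of the set. For any other point outside the set, it returns a violated facet-defining inequality. The next result extends [11, Theorem 7] to all reducible abstractions.

**Theorem 7** *Under the assumptions of Theorem 1, let $\bar u\in P$. The facet generation problem of $\operatorname{conv}(\Theta^P)$ at $(\bar u,\bar y)$ can be solved in polynomial time besides one call to a facet-generation oracle for $\operatorname{conv}(\Theta^Q)$.*

*Proof* Appendix A.3 shows how to compute, for each $i$, the lifting of Lemma 3 for a cell $K_i$ that contains $\bar u_i$. Let $K=\prod_iK_i$, and define
$$\pi(u,y):=\bigl(\ell^{K_1}(u_1),\dots,\ell^{K_d}(u_d),y\bigr).$$
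This affine map sends $\operatorname{aff}(P)\times\mathbb R^\kappa$ onto $\operatorname{aff}(Q)\times\mathbb R^\kappa$, and its $u$-part sends $\operatorname{ri}(K)$ onto $\operatorname{ri}(Q)$. We call the oracle at $(\bar s,\bar y)=\pi(\bar u,\bar y)$ and compose its answer with $\pi$.

Let $C_P=\operatorname{conv}(\Theta^P)$ and $C_Q=\operatorname{conv}(\Theta^Q)$. Let $C'$ be the preimage of $C_Q$ in $\operatorname{aff}(P)\times\mathbb R^\kappa$. By (3), the convex sets $C_P$ and $C'$ agree above $K$. They therefore agree near any of their points above $\operatorname{ri}(K)$, and so they have the same affine hull. This settles the cases in which the oracle confirms membership or returns an equation.

Suppose that the oracle returns an inequality defining a facet $F$ of $C_Q$. Then $F$ has a point above $\operatorname{ri}(Q)$. Otherwise, $F$ would lie above a facet of $Q$. On $\operatorname{aff}(C_Q)$, the inequality would then be a positive multiple of the one defining that facet of $Q$. Since $\bar s\in Q$, it would not be violated.

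Choose a preimage $(u^\circ,y^\circ)$ of such a point with $u^\circ\in\operatorname{ri}(K)$. Preimages under a surjective affine map preserve codimension. So the composed inequality defines a facet of $C'$ that contains $(u^\circ,y^\circ)$. The set $C_P$ agrees with $C'$ near this point. By convexity, the inequality is valid for all of $C_P$, and it defines a face of the same dimension. It is violated at $(\bar u,\bar y)$ by construction. □

## 7 Conclusions

In this paper, we characterized the polyhedral abstractions for which the convexification of every outer-function reduces to one oracle call over a product of simplices. For all such abstractions given by rational inequalities, the reduction runs in polynomial time and can preserve facets. Arbitrary bounds and ordering relations can be exploited at the cost of one shortest-path computation. Linear relations that lie on no cycle, and base polytopes, can also be exploited exactly. Adding offsets to the ordering relations makes separation NP-hard, even for a bilinear term.

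We have not determined the complexity of recognizing reducibility. Nor have we determined which of the remaining abstractions admit a polynomial-time reduction with many calls.

## A Appendix

### A.1 Proof of Lemma 1

*Proof* (i) By (2), there are points $w(t)\in P(t)$ with $u=\sum_t\mu(t)w(t)$. Take $T$ and $T'$, with laws $\nu$ and $\mu$, such that $\mathbb E[T'\mid T]=T$. Then $U=\mathbb E[w(T')\mid T]$ lies in $P$, has mean $u$, and satisfies $f(U)=T$. So $\nu\in M(u)$. For the second statement, replace each value of a random point by a random vertex with that mean, and apply Jensen's inequality.

(ii) Since $Q(a)$ is a simplex, a random vertex with mean $s$ has a unique distribution. Its last coordinate has law $\mu_s$. The claim follows from (i).

(iii) A point of $\operatorname{conv}(\Theta^P)$ is the mean of a random point of $\Theta^P$, and we take $T_i=f_i(U_i)$. Conversely, given $T$, use (2) to choose $w_i(t)\in P_i(t)$ with $\mathbb Ew_i(T_i)=u_i$. Then $(w_1(T_1),\dots,w_d(T_d),\theta(T))$ is a random point of $\Theta^P$ with mean $(u,y)$. □

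### A.2 Proof of Proposition 2

*Proof* (i) Scaling preserves the convex order, so we may assume that $\tau'=\tau''=1$. Fix $(u',u'')$. Let $T'$ and $T''$ have the greatest laws of $u'$ and $u''$, and realize both as non-decreasing functions of one random variable. By (2), the law of $T'+T''$ lies in $M(u',u'')$.

The values of $(T',T'')$ form a chain in the plane. So every $c$ can be written as $c'+c''$ in such a way that $T'-c'$ and $T''-c''$ never have opposite signs. For any random point $(U',U'')$ with mean $(u',u'')$,
$$\begin{aligned}\mathbb E\min\{f'(U')+f''(U''),c\}&\ge\mathbb E\min\{f'(U'),c'\}+\mathbb E\min\{f''(U''),c''\}\\&\ge\mathbb E\min\{T',c'\}+\mathbb E\min\{T'',c''\}\\&=\mathbb E\min\{T'+T'',c\}.\end{aligned}$$
Thus the law of $T'+T''$ is greatest.

(ii) A constant $f^l$ only imposes bounds on $u_{j_l}$, so we assume that none is constant. Fix a point $(u,u^1,\dots,u^q)$ of the polytope. Write the greatest law of $u^l$ as $\mu_{s^l}$, where $s^l\in Q(a^l)$ for a grid $a^l$.

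By (2) and Lemma 1(i), the laws at this point are exactly the laws of $U_r$, where $U$ is a random point of $P$ with mean $u$ such that the law of each $U_{j_l}$ is dominated by $\mu_{s^l}$. This last condition says that $U_{j_l}$ lies between the endpoints of $a^l$, and that
$$\mathbb E\min\{U_{j_l},a^l_k\}\ge s^l_k\qquad\text{for all }k .$$
Since $s^l_k\ge a^l_0$, this inequality holds exactly when there is a random variable $X^l_k$ with mean $s^l_k$ such that $a^l_0\le X^l_k\le\min\{U_{j_l},a^l_k\}$.

These requirements on $U_{j_l}$ and $X^l_k$ are bounds and ordering relations. So the set of laws equals $M(u,s^1,\dots,s^q)$ for a larger abstraction of the form (6). By Theorem 3, it has a greatest element. □

### A.3 Computing the lifting of a cell

Let $D=\dim(P)$. Compute affinely independent rational points $p_0,\dots,p_D\in P$ in polynomial time [10, Chap. 6]. For $0<\epsilon\le\frac12$, the point
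$$u(\epsilon):=\bar u+\sum_{j=0}^D\epsilon^{j+1}(p_j-\bar u)$$
lies in $P$.

Each facet of a cell is spanned by vertices of $P$. It is therefore defined by an affine function $g$ that has polynomial encoding length and is non-constant on $P$. Then $g(u(\epsilon))$ is a non-zero polynomial in $\epsilon$, with constant term $g(\bar u)$ and coefficients of polynomial encoding length. By Cauchy's root bound, there is an explicit $\epsilon$ of polynomial encoding length at which every such polynomial has the sign of its lowest non-zero coefficient. For this $\epsilon$, the point $u(\epsilon)$ lies in the relative interior of a cell $K$, and $\bar u\in K$.

Apply the procedure of Theorem 1 at $u(\epsilon)$. Since $\ell^K$ maps $\operatorname{ri}(K)$ onto the relative interior of its simplex, the law $\mu_{u(\epsilon)}$ has an atom at every point of the grid of $K$. So the procedure finds this grid. Each computed function $\ell_j$ is at most $\sigma(\cdot,a_j)=\ell_j^K$ on $K$, with equality at the relative interior point $u(\epsilon)$. Hence $\ell_j=\ell^K_j$ on $\operatorname{aff}(P)$. □

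## References

1. Anderson, R., Huchette, J., Ma, W., Tjandraatmadja, C., Vielma, J.P.: Strong mixed-integer programming formulations for trained neural networks. Math. Program. **183**, 3–39 (2020)
2. Ardila, F., Bliem, T., Salazar, D.: Gelfand–Tsetlin polytopes and Feigin–Fourier–Littelmann–Vinberg polytopes as marked poset polytopes. J. Combin. Theory Ser. A **118**, 2454–2462 (2011)
3. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
4. Billera, L.J., Sturmfels, B.: Fiber polytopes. Ann. Math. **135**, 527–549 (1992)
5. Carrasco, P., Muñoz, G.: Tightening convex relaxations of trained neural networks: a unified approach for convex and S-shaped activations. arXiv:2410.23362 (2024)
6. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**(1), Article 5 (2019)
7. Eisner, M.J., Severance, D.G.: Mathematical techniques for efficient record segmentation in large shared databases. J. ACM **23**, 619–635 (1976)
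8. Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. J. ACM **34**, 596–615 (1987)
9. Fujishige, S.: Submodular Functions and Optimization, 2nd edn. Elsevier, Amsterdam (2005)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
11. He, T., Tawarmalani, M.: A new framework to relax composite functions in nonlinear programs. Math. Program. **190**, 427–466 (2021)
12. He, T., Tawarmalani, M.: Tractable relaxations of composite functions. Math. Oper. Res. **47**, 1110–1140 (2022)
13. He, T., Tawarmalani, M.: Extracting structure from functional expressions for continuous and discrete relaxations of MINLPs. arXiv:2205.01442 (2022)
14. He, T., Tawarmalani, M.: MIP relaxations in factorable programming. SIAM J. Optim. **34** (2024)
15. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Global Optim. **9**, 113–119 (1996)
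16. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
17. Meilijson, I., Nádas, A.: Convex majorization with an application to the length of critical paths. J. Appl. Probab. **16**, 671–677 (1979)
18. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. **1**, 15–22 (1991)
19. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer, New York (2007)
20. Tawarmalani, M.: Inclusion certificates and simultaneous convexification of functions. Working paper (2010)
21. Tawarmalani, M., Richard, J.P.P., Xiong, C.: Explicit convex and concave envelopes through polyhedral subdivisions. Math. Program. **138**, 531–577 (2013)
22. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Program. **5**, 255–266 (1973)
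23. Zhu, H., He, T., Tawarmalani, M.: Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458 (2026)
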